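# On Depth and Decomposability for Networks of Broadcast and Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A broadcast channel followed by a multiple access channel forms a diamond, and coding for the two channels separately can lose much of the diamond's capacity. We ask whether this loss survives when every relay is replaced by a copy of the diamond, $L$ levels deep, with the same total number of channel uses at each level. We prove that it does not. For every pair of discrete memoryless channels, and with unrestricted processing at all nodes, the capacity of the nested network converges to the largest sum rate common to the two capacity regions. The gap is $O(L^{-1/2})$, and it is $O(1/L)$ when cooperation does not enlarge the multiple access region.

We then consider diamonds over $\mathbb F_q$ with $d$ independent links of erasure probability $\epsilon$ and a noiseless second hop. For fixed $d,\epsilon$, as $q\to\infty$ with $L=o(\ln q)$, each added level costs $(1-o(1))\,d\,h(\epsilon)$, the full entropy of its erasure pattern. Finally, over any fixed field, we show that the worst-case ratio of capacity to min-cut for wireless erasure networks of out-degree at most $d$, without erasure side information, is exactly $1/d$.

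## 1 Introduction

A network can carry more than its parts suggest. Ray et al. [1, Example 2] give a small instance. A source broadcasts to two relays over links that erase independently with probability $\epsilon$, and the relays report to a destination. If the relays decode, the rate is $1-\epsilon$ symbols per channel use. If they pass on what they hear, it is $1-\epsilon^2$. The next example in [1], a cascade of two erasure links, points the other way: there the relay should decode. The authors conclude that a main obstacle in network coding is the failure of networks to decompose into broadcast and multiple access modules.

The first example branches and the second has depth. We ask which lesson prevails in a network that keeps branching as it gets deeper. We replace each relay of a diamond by another diamond and repeat, giving every level the same total number of channel uses. The rate of module-by-module coding then does not depend on the depth, while every level offers a new opportunity for end-to-end coding.

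We show that the end-to-end gain nevertheless vanishes with depth, for all discrete memoryless modules. The reason is that inner levels cannot discard what outer levels hand to them. To beat the decomposed rate, the branches of a diamond must either describe channel noise or duplicate one another. In both cases they carry more information than the diamond delivers. The next level must therefore beat the decomposed rate by a larger margin, and this cannot continue indefinitely.

The argument requires no formula for the capacity of a single diamond, which is unknown in general [2]. For erasure networks over finite fields it also yields two exact constants: the cost of one level when the field is large, and the fraction of the min-cut that can be guaranteed without erasure side information.

In section 2, we define nested networks and state the main theorem. Section 3 contains background and the basic inequalities. Sections 4 and 5 treat the multiple access and broadcast modules, the latter together with the results on erasures. We prove the main theorem and conclude in section 6.

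## 2 Decomposition for nested diamond networks

A *diamond* with $d\ge2$ relays consists of a memoryless broadcast channel $p(y_1,\dots,y_d|x)$ and a memoryless multiple access channel $p(b|a_1,\dots,a_d)$. Relay $j$ observes $y_j$ and chooses $a_j$. All alphabets are finite. We write $\mathcal X$ for the broadcast input alphabet and $\mathcal A$ for the product of the multiple access input alphabets. Information is measured in nats, and $h$ is the binary entropy function.

### 2.1 Decomposed capacity

Let $\mathbb R_{\sf BC}$ be the capacity region of the broadcast channel for independent private messages. For a distribution $P$ on $\mathcal A$ and a set $S$ of relays, let
$$f_S(P)=I(A_S;B|A_{S^c})=H(B|A_{S^c})-H(B|A).$$
This function is concave in $P$ and nondecreasing in $S$.

Consider the vectors $R\ge0$ that satisfy $\sum_{j\in S}R_j\le f_S(P)$ for all $S$. As in [1], their closed convex hull over all $P$ is the cooperative region $\mathbb R_{\sf CMA}$. Their closed convex hull over product distributions is the ordinary multiple access capacity region $\mathbb R_{\sf NSMA}$. The *decomposed capacity* is
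$$C_{\rm dec}=\max\Big\{\sum_jR_j:\ R\in\mathbb R_{\sf BC}\cap\mathbb R_{\sf NSMA}\Big\}.$$
It is the rate obtained by splitting the message into $d$ parts, each decoded and re-encoded by one relay.

### 2.2 End-to-end capacity

The nested network of depth $L$ contains one diamond for each word $v$ over $\{1,\dots,d\}$ of length $|v|<L$. We call $|v|$ its level. Diamond $v$ has an entrance node $s_v$ and an exit node $t_v$. Its broadcast channel leads from $s_v$ to $s_{v1},\dots,s_{vd}$, and its multiple access channel leads from $t_{v1},\dots,t_{vd}$ to $t_v$. For $|v|=L$, the nodes $s_v$ and $t_v$ are a single relay. The source is $s_\emptyset$ and the destination is $t_\emptyset$. Different channels have independent noise.

A code with budget $n$ fixes integers $N_v\ge0$ such that
$$\sum_{|v|=l}N_v=n,\qquad 0\le l<L,\tag{1}$$
and uses both channels of diamond $v$ exactly $N_v$ times. Each node applies an arbitrary, possibly privately randomized, map to its whole received block. A code with $M$ equiprobable messages has rate $(\ln M)/n$.

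Let $C_L$ be the supremum of the rates achievable with vanishing error probability as $n\to\infty$. Thus $C_1$ is the capacity of the diamond. Let $\widetilde C_L\ge C_L$ be the capacity when (1) is relaxed to $\sum_vN_v=nL$, so that channel uses may also be moved between levels.

### 2.3 Depth restores decomposability

**Theorem 1** *For every diamond there is a constant $K_0$ such that, for all $L$,*
$$C_{\rm dec}\le C_L\le C_{\rm dec}+K_0L^{-1/2}.$$
*If $\mathbb R_{\sf CMA}=\mathbb R_{\sf NSMA}$, then $L^{-1/2}$ may be replaced by $L^{-1}$. For every diamond, $\widetilde C_L\to C_{\rm dec}$ as well.*

*Proof:* See section 6.1. □

The condition for the faster rate is the separation criterion of [1, Lemma 1]. It holds for noiseless links and for finite-field additive channels with input-independent noise.

The theorem also covers the cooperation gain studied in [1]. Give each of two relays its own noiseless binary link from the source, and use the input-dependent noise channel of [1, section A.3.1] as the second hop. Then $C_1$ is one bit, while $C_L$ tends to half a bit.

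## 3 Background, Preliminaries, Single-Relay Inequality

### 3.1 Background

Dana et al. [3] show that decomposition fails in Gaussian relay networks. Koetter, Effros and Médard [4] prove that it holds for networks of independent point-to-point channels. Kannan and Viswanath [5] prove approximate decomposition theorems, and note that local schemes can fall a factor $d$ short of the cut-set bound on erasure broadcast channels. Dana et al. [6] show that end-to-end coding attains this bound in wireless erasure networks, provided the destination is told the location of every erasure.

Two earlier works on deep networks are close to ours. Lee and Chung [7] find the capacity of trees in which each node has at most one noisy child. Niesen, Fragouli and Tuninetti [8] find the limiting capacity of long cascades whose relays have bounded block length. Theorem 1 restricts neither the channels nor the block length. We know of no earlier theorem that identifies the limiting capacity of a network built from arbitrary multi-terminal modules.

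Our estimates for a single diamond build on known ideas. Zhang [9] and Liu and Özgür [10] show that a relay message with little entropy given the channel input is nearly determined by an independent copy of the relay's observation. Lemma 3 below is a variant of [10, Lemma 8]. We prove it differently, since we need randomized relays and a constant that is logarithmic in the alphabet size. The auxiliary variables in Lemmas 3 and 6 are of the kind used by El Gamal, Gohari and Nair [11], and the first step in proving Lemma 6(b) follows their Proposition 1. Recent bounds for a single diamond appear in [2]. Lemma 4 uses the wringing method of Dueck [12], which Noorzad, Langberg and Effros [13] apply to encoders with negligible cooperation. Our main addition is the accounting that makes these losses accumulate across levels.

### 3.2 Preliminaries

Besides the coding theorems for multiple access channels and for Slepian-Wolf compression [14], we use two standard facts.

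- *Marton's bound* ([15]; see [14, Chapter 8]). For any joint distribution of finite random variables $(U_1,\dots,U_d,X)$, the vector with entries $\big(I(U_j;Y_j)-I(U_j;U_1,\dots,U_{j-1})\big)^+$ lies in $\mathbb R_{\sf BC}$. We apply this to blocks of channel uses and do not assume that the single-letter bound is tight.
- *The variational inequality.* For distributions $P,Q$ and a function $g$,
$$E_Q\,g\le D(Q\|P)+\ln E_P\,e^{g}.\tag{2}$$

Fix a code and one of its diamonds, used $N$ times. Let $X$ be its broadcast input block and $Y=(Y_1,\dots,Y_d)$ the output blocks. Let $Z=(Z_1,\dots,Z_d)$ be its multiple access input blocks and $B$ the output block. Time indices are written in parentheses.

Whatever the inner levels do, the $d$ branches are disjoint. Hence $X\to Y\to Z\to B$ is a Markov chain and $p(z|y)=\prod_jp(z_j|y_j)$. Define
$$J=I(X;B),\qquad r_j=I(Y_j;Z_j),\qquad \Gamma=\sum_jr_j-J.$$
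The *excess* $\Gamma$ is what the branches carry beyond what the diamond delivers. Define also
$$\mathsf T(Z)=\sum_jH(Z_j)-H(Z),\qquad \Delta=I(Y;Z|X),\qquad \Delta_j=I(Y_j;Z_j|X)\le\Delta .$$
Here $\mathsf T(Z)$ measures duplication and $\Delta$ measures forwarded noise.

**Lemma 1** $\ \Gamma=\mathsf T(Z)+\Delta+I(X;Z|B)$.

*Proof:* The product form of $p(z|y)$ gives $I(Y;Z)=\sum_jr_j-\mathsf T(Z)$. The Markov chain gives $I(Y;Z)=I(X;Z)+\Delta$ and $I(X;Z)=J+I(X;Z|B)$. □

We attach a subscript $v$ to specify the diamond, and put $I_l=\sum_{|v|=l}J_v$. For $|v|\le L-2$, branch $j$ of diamond $v$ passes through diamond $vj$. Data processing gives $r_j\le J_{vj}$, and so
$$0\le\sum_{|v|=l}\Gamma_v\le I_{l+1}-I_l,\qquad 0\le l\le L-2.\tag{3}$$
By Fano's inequality, any upper bound on $I_0/n$ that holds for all codes also bounds the capacity. Diamonds with $N_v=0$ have $J_v=\Gamma_v=0$, so we assume $N\ge1$ when discussing a single diamond.

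The next lemma limits how long a growing margin can be sustained.

**Lemma 2** *Let $c>0$ and $\beta\ge1$. Suppose that positive numbers $x_0,\dots,x_{L-1}$ satisfy $cx_l^\beta\le1$ for all $l$, and $x_{l+1}\ge x_l+cx_l^{\beta+1}$ for $l\le L-2$. Then $x_0\le(4/(cL))^{1/\beta}$.*

*Proof:* An interval $[y,2y)$ that meets the sequence contains at most $1+1/(cy^\beta)\le2/(cy^\beta)$ of its terms. Summing over $y=2^kx_0$, $k\ge0$, gives $L\le4/(cx_0^\beta)$. □

### 3.3 Single-Relay Inequality

A relay that forwards little noise produces an output almost as informative about a fresh channel output as about its own observation. Let
$$\sigma_m^2=\ln^2m+2\ln m+2 .$$

**Lemma 3** *Let $Y'$ be obtained by sending $X$ through relay $j$'s channel again, with fresh noise. If that channel has $m$ output symbols, then*
$$I(Z_j;Y')\ge r_j-\Delta_j-\sigma_m\sqrt{2N\Delta_j}.\tag{4}$$
*If it is an erasure channel over $\mathbb F_q$ with success probability $\theta$, then*
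$$I(X;Z_j|Y')\le\sigma_q\sqrt{2\theta N\Delta_j}.\tag{5}$$

*Proof:* See Appendix 1. □

## 4 Multiple Access Networks

We first show that a small excess forces the branch rates $r_j/N$ to lie close to the multiple access capacity region.

**Lemma 4** *For $0<\lambda\le1/2$, let*
$$w=\Gamma+\frac{\Gamma\ln|\mathcal A|}{\lambda^2}+\lambda N(1+2|\mathcal A|).$$
*Then the vector with entries $(r_j-w)^+/N$ lies in $\mathbb R_{\sf NSMA}$. If $\mathbb R_{\sf CMA}=\mathbb R_{\sf NSMA}$, the same holds with $w=\Gamma$.*

*Proof:* See Appendix 2. □

## 5 Broadcast Networks

### 5.1 General Broadcast Channels

The corresponding statement for the broadcast channel is proved by using the relays' transmissions as the auxiliary variables of a broadcast code.

**Lemma 5** *Let $m$ be the largest output alphabet size of the broadcast channel, and let $w'=\Gamma+\sigma_m\sqrt{2N\Gamma}$. Then the vector with entries $(r_j-w')^+/N$ lies in $\mathbb R_{\sf BC}$.*

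*Proof:* Apply Marton's bound to $N$ uses of the channel, giving $(U_1,\dots,U_d,X)$ the joint distribution of $(Z_1,\dots,Z_d,X)$. In that bound the channel noise is independent of the auxiliary variables, so the outputs are fresh copies $Y_j'$. By (4) and Lemma 1,
$$I(Z_j;Y_j')-I(Z_j;Z_1,\dots,Z_{j-1})\ge r_j-\Delta_j-\sigma_m\sqrt{2N\Delta_j}-\mathsf T(Z)\ge r_j-w'.$$
Dividing by $N$ proves the lemma. □

### 5.2 Erasure Diamonds over Finite Fields

In the *erasure diamond*, the broadcast input is a symbol of $\mathbb F_q$, erased independently at each relay with probability $\epsilon\in(0,1)$. The second hop consists of $d$ noiseless links, each carrying one symbol of $\mathbb F_q$ per use. This is the $d$-relay form of [1, Example 2], in which a relay that wishes to report an erasure must encode that report in field symbols. Put
$$\theta=1-\epsilon,\qquad C^*=(1-\epsilon^d)\ln q,\qquad G=(\epsilon-\epsilon^d)\ln q .$$
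The relays have identical channels, so $C_{\rm dec}=\theta\ln q$. Each hop of the nested network, viewed as a cut, can carry at least $C^*=C_{\rm dec}+G$.

**Theorem 2** *For every erasure diamond and every $L\ge1$,*
$$G\Big(1+\frac{d\,h(\epsilon)}{G}\Big)^{-L}\le C_L-\theta\ln q\le\frac{8d\theta\sigma_q^2}{L}.$$
*If $\epsilon\ln q\ge h(\epsilon)$, the exponent $-L$ may be replaced by $1-L$.*

*Proof:* See Appendix 3. □

The gain is therefore positive at every finite depth. For fixed $d,\epsilon$ and large $q$, it falls to half its initial value at depth $\Theta(\ln q)$.

The lower bound comes from a simple scheme in which the relays report their entire erasure patterns. One might expect that a better code could avoid most of this cost. The next theorem shows that, well before the gain has decayed, no code can.

**Theorem 3** *Fix $d\ge2$ and $0<\epsilon<1$. For the erasure diamond, if $q\to\infty$ and $L=o(\ln q)$, then*
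$$C_L=(1-\epsilon^d)\ln q-(1-o(1))\,(L-1)\,d\,h(\epsilon).$$
*For fixed $L$,*
$$C_L=(1-\epsilon^d)\ln q-(L-1)\,d\,h(\epsilon)+O\Big(\frac{\ln\ln q}{\ln q}\Big).$$

*Proof:* See Appendix 3. □

### 5.3 Erasure Networks without Side Information

We now turn to the wireless erasure networks of [6]. Such a network is a finite acyclic directed graph with one source and one destination. In each slot, every node sends a single symbol of $\mathbb F_q$ on all its outgoing links. Link $(u,u')$ erases the symbol independently with probability $\epsilon_{uu'}$. There is no interference or feedback. The min-cut is
$$C_{\rm cut}=\min_\Omega\sum_{u\in\Omega}\Big(1-\prod_{u'\notin\Omega}\epsilon_{uu'}\Big)\ln q,$$
where $\Omega$ contains the source but not the destination, and absent links have $\epsilon_{uu'}=1$.

By [6], the capacity equals $C_{\rm cut}$ if the destination is told all erasure locations. Let $C$ be the capacity when each node sees only its own incoming links.

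**Theorem 4** *Fix $q$ and $d\ge2$. Over all wireless erasure networks with out-degree at most $d$ and $C_{\rm cut}>0$,*
$$\inf\ C/C_{\rm cut}=1/d .$$
*Link-by-link channel coding with routing achieves $C_{\rm cut}/d$ on every such network.*

*Proof:* See Appendix 3. □

Without side information, then, end-to-end coding has the same worst-case guarantee on this class as the fully layered design.

## 6 End-to-End Coding and Conclusions

### 6.1 End-to-End Coding

We now combine the two modules.

**Proof of Theorem 1:** For the lower bound, we may assume $C_{\rm dec}>0$. Let $R$ attain $C_{\rm dec}$, and put $\alpha_j=R_j/C_{\rm dec}$. For $v=j_1\cdots j_l$, let $N_v=n\alpha_{j_1}\cdots\alpha_{j_l}$, up to rounding. Fix a small $\eta>0$. Diamond $v$ carries $N_v(C_{\rm dec}-\eta)$ nats, split among its branches in the proportions $\alpha_j$. Every channel then operates within its capacity region, and every node decodes. Hence $C_L\ge C_{\rm dec}$.

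For the upper bound, let $\beta=1$ if $\mathbb R_{\sf CMA}=\mathbb R_{\sf NSMA}$ and $\beta=2$ otherwise. By Lemmas 4 and 5, the vector with entries $(r_j-w-w')^+/N$ lies in both capacity regions. Thus
$$J\le\sum_jr_j\le NC_{\rm dec}+d(w+w').$$
Since $\sqrt{2N\Gamma}\le\lambda N+\Gamma/\lambda$, there is a constant $K\ge\max(1,\ln|\mathcal X|)$, depending only on the diamond, such that
$$J\le N(C_{\rm dec}+K\lambda)+K\lambda^{-\beta}\Gamma\qquad\text{for all }0<\lambda\le1/2 .$$
Let $n_l=\sum_{|v|=l}N_v$. Summing over a level and using (3),
$$I_l\le n_l(C_{\rm dec}+K\lambda)+K\lambda^{-\beta}(I_{l+1}-I_l),\qquad l\le L-2.\tag{6}$$
We also have $I_l\le n_l\ln|\mathcal X|$ at every level.

Under (1), put $x_l=I_l/n-C_{\rm dec}\le K$. If $x_0\le0$, there is nothing to prove. Otherwise all $x_l$ are positive by (3). Taking $\lambda=x_l/(2K)$ in (6) gives
$$x_{l+1}\ge x_l+(2K)^{-\beta-1}x_l^{\beta+1}.$$
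Lemma 2 yields $x_0\le(4(2K)^{\beta+1}/L)^{1/\beta}$, which proves both upper bounds on $C_L$.

Finally, suppose only that $\sum_ln_l=nL$. Fix $\lambda$ and a positive integer $k\ge\lambda^{-\beta-1}\ln|\mathcal X|$, and let $L>k$. Summing (6) over $l<L-k$ and using that $I_l$ is nondecreasing,
$$(L-k)I_0\le(C_{\rm dec}+K\lambda)\sum_{l<L-k}n_l+K\lambda^{-\beta}I_{L-k}.$$
Monotonicity also gives $kI_{L-k}\le\ln|\mathcal X|\sum_{l\ge L-k}n_l$. The last term is therefore at most $K\lambda\sum_{l\ge L-k}n_l$, and
$$\widetilde C_L\le\frac{L}{L-k}\,(C_{\rm dec}+K\lambda).$$
Letting $L\to\infty$ and then $\lambda\to0$ completes the proof. □

### 6.2 Conclusions

For nested diamonds with a fixed average number of channel uses per level, decomposition into broadcast and multiple access modules is asymptotically optimal, however badly it fails for a single diamond. In erasure diamonds over large fields, the initial loss per level is exactly the entropy of the erasures.

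Both hypotheses of Theorem 1 matter. Diamonds connected in series retain their gain at every length, because each junction sees all branches and can decode. The gain also survives if the inner levels of an erasure diamond receive sufficiently many extra channel uses free of charge.

We have not determined the true rate of convergence. For a fixed erasure diamond, Theorem 2 leaves it between exponential decay and $1/L$.

## Appendix 1

**Proof of Lemma 3:** We begin with a comparison of entropies. Let $P,Q$ be distributions of a pair $(W,U)$, where $W$ takes at most $m$ values. We claim that
$$H_P(W|U)-H_Q(W|U)\le D(Q_{W|U}\|P_{W|U}|Q_U)+\sigma_m\sqrt{2D(Q\|P)}.\tag{7}$$
Put $\iota=-\ln P(W|U)\ge0$. Since $P(\iota>t)\le\min(1,me^{-t})$, integration gives $E_P\iota^2\le\sigma_m^2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then gives
$$\ln E_Pe^{-\lambda\iota}\le-\lambda E_P\iota+\lambda^2\sigma_m^2/2\qquad(\lambda>0).$$
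Applying (2) and optimizing $\lambda$, we get $E_P\iota-E_Q\iota\le\sigma_m\sqrt{2D(Q\|P)}$. This is (7), because $E_P\iota=H_P(W|U)$ and $E_Q\iota=H_Q(W|U)+D(Q_{W|U}\|P_{W|U}|Q_U)$.

Write $Y,Z$ for $Y_j,Z_j$, and set
$$U_i=(Z,\,Y(<i),\,Y'(>i)),\qquad\delta_i=I(Y(i);U_i|X(i)).$$
The channel is memoryless, and $Y'$ is independent of $(Y,Z)$ given $X$. Therefore
$$\sum_i\delta_i\le\sum_iI(Y(i);U_i|X)=\sum_iI(Y(i);Z|X,Y(<i))=\Delta_j.\tag{8}$$
Since $H(Y)=H(Y')$, replacing $Y'$ by $Y$ one coordinate at a time gives
$$r_j-I(Z;Y')=H(Y'|Z)-H(Y|Z)=\sum_i\big[H(Y'(i)|U_i)-H(Y(i)|U_i)\big].\tag{9}$$

The divergence of the law of $(X(i),U_i,Y(i))$ from that of $(X(i),U_i,Y'(i))$ equals $\delta_i$. Dropping $X(i)$ cannot increase it. By (7), the $i$th term of (9) is at most $\delta_i+\sigma_m\sqrt{2\delta_i}$. The Cauchy-Schwarz inequality and (8) now give (4).

For the erasure channel, let $F_i=1$ if symbol $i$ is received in $Y$, and $F_i=0$ otherwise. The $i$th term of (9) equals
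$$I(F_i;U_i)+\theta\big[H(X(i)|U_i)-H(X(i)|U_i,F_i=1)\big].$$
Apply (7) with $P$ the law of $(X(i),U_i)$ and $Q$ its law given $F_i=1$. As $F_i$ is independent of $X(i)$,
$$\theta D(Q\|P)\le I(F_i;X(i),U_i)=\delta_i.$$
Likewise, $\theta$ times the conditional divergence in (7) is at most $I(F_i;X(i)|U_i)$. The $i$th term is thus at most $\delta_i+\sigma_q\sqrt{2\theta\delta_i}$, and (9) is at most $\Delta_j+\sigma_q\sqrt{2\theta N\Delta_j}$. Finally, $r_j=I(X;Z)+\Delta_j$ and $I(Z;Y')=I(X;Z)-I(X;Z|Y')$, which gives (5). □

## Appendix 2

**Proof of Lemma 4:** For every set $S$ of relays,
$$J\le I(X;Z_{S^c})+I(X;B|Z_{S^c})\le\sum_{j\notin S}r_j+I(Z_S;B|Z_{S^c}),$$
and hence
$$\sum_{j\in S}r_j\le\Gamma+I(Z_S;B|Z_{S^c}).\tag{10}$$

We use the following observation twice. Suppose that $\sum_{j\in S}r_j\le w+N\phi_S$ for all $S$, where $\phi_S\ge0$ is nondecreasing in $S$. Then $\sum_{j\in S}(r_j-w)^+\le N\phi_S$ for all $S$, as is seen by applying the hypothesis to $\{j\in S:r_j>w\}$.

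By memorylessness and concavity, the last term of (10) is at most $Nf_S(P)$, where $P$ is the time average of the laws of $Z(i)$. So the vector with entries $(r_j-\Gamma)^+/N$ lies in $\mathbb R_{\sf CMA}$. This proves the second assertion.

For the first, let $Z(T)$ denote all inputs at a set $T$ of times. Define $\mathsf T(\cdot\,|\,\cdot)$ by conditioning every entropy in $\mathsf T$. The chain rule and the fact that conditioning reduces entropy give
$$\mathsf T(Z|Z(T))\ge\mathsf T(Z(i)|Z(T))+\mathsf T(Z|Z(T\cup\{i\})).$$
Start with $T=\emptyset$, and add a time $i$ whenever $\mathsf T(Z(i)|Z(T))>\lambda^2$. Since $\mathsf T(Z)\le\Gamma$, the process stops with
$$|T|\le\Gamma/\lambda^2,\qquad \mathsf T(Z(i)|Z(T))\le\lambda^2\quad\text{for all }i.$$
Let $P_i$ be the conditional law of $Z(i)$ given $Z(T)$, and let $\bar P_i$ be the product of its marginals. Then $E\,D(P_i\|\bar P_i)\le\lambda^2$. Conditioning on $Z(T)$ and using memorylessness,
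$$I(Z_S;B|Z_{S^c})\le|T|\ln|\mathcal A|+\sum_iE f_S(P_i).\tag{11}$$

It remains to compare $f_S(P)$ with $f_S(\bar P)$. For $a$ in the support of $\bar P$, let $g(a)$ be the divergence of $p(\cdot|a)$ from
$$\sum_{a_S'}\bar P(a_S')\,p(\cdot|a_S',a_{S^c}).$$
Then $f_S(P)\le E_Pg$ and $f_S(\bar P)=E_{\bar P}g$. Moreover $0\le g(a)\le-\ln\bar P(a_S)$, so $E_{\bar P}e^g\le|\mathcal A|$. For $\lambda\le1/2$,
$$e^{\lambda g}\le1+\lambda g+\tfrac12\lambda^2g^2e^{g/2}\le1+\lambda g+2\lambda^2e^g.$$
Applying (2) to $\lambda g$ gives
$$f_S(P)\le f_S(\bar P)+D(P\|\bar P)/\lambda+2\lambda|\mathcal A|.$$
Together with (10) and (11), this yields
$$\sum_{j\in S}r_j\le w+N\phi_S,\qquad \phi_S=\frac1N\sum_iEf_S(\bar P_i).$$
The numbers $\phi_S$ are the multiple access constraints for inputs that are independent given a time-sharing variable. The observation above completes the proof. □

## Appendix 3

We first give two bounds for one erasure broadcast channel. Let $\bar h(t)=h(\min(t,1/2))$ and $\mu=\min(\epsilon^{d-1},1-\epsilon^{d-1})$. For $g\ge0$, define
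$$\psi(g)=h(\epsilon)-\bar h\Big(\frac{2g/\mu+2\ln2}{\ln q}\Big).$$
This function is continuous, convex and nonincreasing.

**Lemma 6** *In the setting of section 3.2, let the broadcast channel be that of the erasure diamond, and let $Z_j$ and $B$ have any finite alphabets. Then*

*(a)* $J\le\theta N\ln q+\sigma_q\sqrt{2d\theta N\Gamma}$;

*(b)* $\Gamma\ge dN\,\psi(C^*-J/N)$.

*Proof:* The pairs $(Y_j,Z_j)$ are independent given $X$, so $\sum_j\Delta_j=\Delta\le\Gamma$.

(a) Let $Y'$ be one fresh erasure observation of $X$. Conditional independence gives
$$J\le I(X;Z)\le I(X;Y')+\sum_jI(X;Z_j|Y').$$
The first term is at most $\theta N\ln q$. Apply (5) and the Cauchy-Schwarz inequality to the sum.

(b) Fix $j$, write $Y,Z$ for $Y_j,Z_j$, and let $V$ be the observations of the other relays. Put $U_i=(Z,Y(<i),V(>i))$. Then
$$\begin{aligned}J\le I(X;Z,V)&=I(X;Y)+I(X;V|Z)-I(X;Y|Z)\\&\le\theta N\ln q+\sum_i\big[I(X;V(i)|U_i)-I(X;Y(i)|U_i)\big],\end{aligned}$$
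where the sum again comes from replacing one coordinate at a time.

With $F_i$ as in Appendix 1, let $H_{e,i}=H(X(i)|U_i,F_i=e)$ for $e\in\{0,1\}$. The erasures in $V(i)$ are independent of $(X,U_i)$. We have
$$I(X;V(i)|U_i)=(1-\epsilon^{d-1})H(X(i)|U_i),$$
$$I(X;Y(i)|U_i)\ge I(X(i);Y(i)|U_i)=H(X(i)|U_i)-\epsilon H_{0,i},$$
and $H(X(i)|U_i)\ge\epsilon H_{0,i}+\theta H_{1,i}$. Substitution gives
$$J\le NC^*-\sum_i\big[(1-\epsilon^{d-1})\,\epsilon(\ln q-H_{0,i})+\epsilon^{d-1}\theta H_{1,i}\big].$$
The nonnegative numbers $s_i=\epsilon(\ln q-H_{0,i})+\theta H_{1,i}$ therefore have average at most $(C^*-J/N)/\mu$.

We now guess $F_i$ from $(X(i),U_i)$. Let
$$\mathcal L_u=\{x:\ \Pr(X(i)=x\,|\,U_i=u,F_i=1)\ge q^{-1/2}\},$$
taken to be empty if the conditioning event is impossible. Guess $F_i=1$ exactly when $X(i)\in\mathcal L_{U_i}$.

Given $F_i=1$, Markov's inequality bounds the error probability by $2H_{1,i}/\ln q$. Given $F_i=0$, let $\pi$ be the error probability. Since $|\mathcal L_u|\le\sqrt q$,
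$$H_{0,i}\le\ln2+\tfrac{\pi}{2}\ln q+(1-\pi)\ln q .$$
The overall error probability is thus at most $2(s_i+\ln2)/\ln q$. By Fano's inequality,
$$I(F_i;U_i|X(i))\ge h(\epsilon)-\bar h\big(2(s_i+\ln2)/\ln q\big).$$
The argument for (8), with $V$ in place of $Y'$, shows that the left sides sum to at most $\Delta_j$. Jensen's inequality gives $\Delta_j\ge N\psi(C^*-J/N)$. Summing over $j$ proves (b). □

**Proof of Theorem 2:** Put $x_l=I_l/n-\theta\ln q\le d\theta\ln q$. Sum Lemma 6(a) over level $l$, and use the Cauchy-Schwarz inequality with (1) and (3):
$$x_l\le\sigma_q\sqrt{2d\theta\,(x_{l+1}-x_l)},\qquad l\le L-2.\tag{12}$$
If $x_0>0$, Lemma 2 applies with $\beta=1$ and $c=1/(2d\theta\sigma_q^2)$. This gives the upper bound.

For the lower bound, suppose that each branch of the outermost diamond provides a reliable pipe to the destination, with rate $\rho/d$ per outer channel use. Divide the broadcast time into two phases.

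- In a fraction $1-a$ of the time, send separate messages to the relays by equal time-sharing, and let them decode. This delivers $(1-a)C_{\rm dec}$ and places the same total load on the pipes.
- In the remaining fraction $a$, use a random code with independent uniform symbols and rate just below $C^*$. Averaged over the code, the relays' observations are i.i.d. with joint entropy $C^*+d\,h(\epsilon)$. The relays convey them by Slepian-Wolf coding at equal rates, and the destination then decodes the channel code. Equal rates suffice because exchangeable variables satisfy $H(Y_S|Y_{S^c})\le(|S|/d)H(Y)$.

The total rate is $C_{\rm dec}+aG$ and the total load is $C_{\rm dec}+a(G+d\,h(\epsilon))$. For $C_{\rm dec}\le\rho\le C^*$, we therefore achieve every rate below
$$C_{\rm dec}+(\rho-C_{\rm dec})\frac{G}{G+d\,h(\epsilon)}.$$

At depth one, the noiseless links allow $\rho=C^*$. If $\epsilon\ln q\ge h(\epsilon)$, they even allow $a=1$, since each relay's observation has entropy $h(\epsilon)+\theta\ln q\le\ln q$. In that case $C_1=C^*$.

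At depth $L>1$, give each inner network budget $n/d$. After expurgation to small maximal error, its code provides a pipe of any rate below $C_{L-1}/d$, and the outer noiseless link can carry this rate onward. We may thus take $\rho$ arbitrarily close to $C_{L-1}$. Induction gives both lower bounds. □

**Proof of Theorem 3:** Let $\gamma=C^*-C_L$. For large $q$ we have $\epsilon\ln q\ge h(\epsilon)$. Theorem 2 and the inequality $(1+x)^{-k}\ge1-kx$ then give
$$\gamma\le(L-1)\,d\,h(\epsilon).\tag{13}$$

For any code, the numbers $g_l=C^*-I_l/n$ are nonnegative and nonincreasing. Lemma 6(b), Jensen's inequality and (3) give
$$g_l-g_{l+1}\ge d\,\psi(g_l)\ge d\,\psi(g_0),\qquad l\le L-2.$$
Hence $g_0\ge(L-1)d\,\psi(g_0)$. Along codes approaching capacity, $\limsup g_0\le\gamma$. Since $\psi$ is continuous and nonincreasing, $\gamma\ge(L-1)d\,\psi(\gamma)$. Inserting (13),
$$\gamma\ge(L-1)\,d\,\big[h(\epsilon)-\bar h\big(O(L/\ln q)\big)\big].$$
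Both assertions follow, because $\bar h(t)=O(t\ln(1/t))$ as $t\to0$. □

**Proof of Theorem 4:** Let each node devote a fraction $1/d$ of the slots to each outgoing link, using a point-to-point code. Link $(u,u')$ becomes a pipe of rate $(1-\epsilon_{uu'})(\ln q)/d$. Since $\sum(1-\epsilon_{uu'})\ge1-\prod\epsilon_{uu'}$, every cut of the pipe network has value at least $C_{\rm cut}/d$. Routing achieves this rate.

For the converse, fix $\theta\in(0,1)$ and take a $d$-ary tree of height $L$ rooted at the source. Links leaving level $l<L$ have success probability $\theta_l=\theta d^{-l}$. Every leaf has a lossless link to the destination.

*The min-cut.* Let $\varphi(t)=1-(1-t)^d$. We claim that if a node at level $l$ lies in $\Omega$, then the nodes of its subtree contribute at least $d^{-l}\varphi(\theta)\ln q$ to the cut. This is clear at a leaf. Suppose that an internal node has $k$ children outside $\Omega$. By concavity in $k$ and then in $t$, its own contribution, divided by $\ln q$, is
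$$1-(1-\theta_l)^k\ge\frac kd\,\varphi(\theta_l)\ge k\,d^{-l-1}\varphi(\theta).$$
By induction, the subtree of each other child contributes at least $d^{-l-1}\varphi(\theta)\ln q$. This proves the claim, and so $C_{\rm cut}\ge\varphi(\theta)\ln q$.

*The capacity.* Consider a code of length $n$. At an internal node $v$, let $Z_j$ be everything that the destination receives from the subtree of child $j$, and take $B=Z$. Lemma 1 and (3) hold unchanged. Lemma 6(a) applies with $N=n$ and success probability $\theta_l$.

The products $\theta_lN$ sum to $\theta n$ over each level. Hence $x_l=I_l/n-\theta\ln q$ again satisfies (12) and $x_l\le d\theta\ln q$. As before, $C\le\theta\ln q+8d\theta\sigma_q^2/L$. Therefore
$$\frac{C}{C_{\rm cut}}\le\frac{\theta}{1-(1-\theta)^d}\Big(1+\frac{8d\sigma_q^2}{L\ln q}\Big).$$
The right side tends to $1/d$ as $L\to\infty$ and $\theta\to0$. □
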